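\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\nt}{{\sim}}
\newenvironment{pf}{\begin{description}\item[Proof.]}{\hfill$\Box$\end{description}}

\begin{document}

\title{A short proof of the probability extension theorem for the Deterministic modal Bayesian Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Dambreville's conditional logic DmBL states that every finitely additive probability over the classical propositions extends to the whole logic, in such a way that logically independent propositions are probabilistically independent.
We give a short and self-contained proof.
The independence relation is built first, by repeating one operation on finite probability spaces, and the conditional is read off from it.
The proof treats the symmetry axiom of DmBL directly, and it allows null propositions and any set of atomic propositions.
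It also avoids a step of the 2005 argument which fails as written.
\end{abstract}

\section{Introduction}
Lewis \cite{lewis} showed that, trivial cases aside, no event $(B|A)$ of a given algebra has probability $p(A\cap B)/p(A)$ for every probability $p$ on that algebra.
One may still place the conditionals in a larger algebra, and then extend the probability.
The Deterministic modal Bayesian Logic of Dambreville \cite{dmbl}, or DmBL, follows this route.
Its conditionals can be nested at will, and it has a connective $\times$ for logical independence.
The main result of \cite{dmbl} is an \emph{extension theorem}: each finitely additive probability over the classical propositions extends to a probability over DmBL which is multiplicative on independent propositions.
Bayes' rule then holds for all conditionals.

The delicate axiom is the symmetry of independence, called b6: when $(\psi|\phi)$ is equivalent to $\psi$, $(\phi|\psi)$ must be equivalent to $\phi$.
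Because of it, conditionals with different antecedents cannot be chosen separately.

There are several related constructions.
Van Fraassen \cite{fraassen} obtained nested conditionals with the right probabilities by working in a rich enough probability space; see also Bacon \cite{bacon}.
Symmetry is not among the principles required there.
The argument of \cite{dmbl}, for finitely many atomic propositions, starts with a weaker logic DmBL$_\ast$ without b6.
Partial conditional operators are defined by a recursion with two cases, and seven properties are carried through it.
A second recursion extends the strictly positive probabilities, a limit of rational functions treats the others, and a quotient is used to reach b6.
The logic is presented again in \cite{dmbl2}, and in sequent form in \cite{dbl}.
A later version \cite{algebra} extends any Boolean algebra by means of partial operators and Hahn series; its main theorem does not include symmetry.

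In the present proof, the recursion does not involve the conditional operator at all.
It keeps a finite probability space with a symmetric independence relation.
One step turns a chosen event $A$ into the toss of a coin, and declares independent of $A$ the events which do not depend on the toss.
No new independence arises between old events, and for this reason symmetry survives.
In the limit, $(B|A)$ is the only event independent of $A$ which agrees with $B$ on $A$, and the axioms follow from this uniqueness.
Worlds of probability zero are discarded at the start.
So the partial operators, the two cases, the second recursion, the perturbation of $\pi$ and the quotient are all unnecessary.

Two ingredients are borrowed.
The description of $(B|A)$ as an independent event agreeing with $B$ on $A$ underlies \cite{fraassen}, and its uniqueness is a theorem of \cite[\S3]{dmbl}; here it serves as the definition.
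The enlarged space of our step, with its weights, is a relatively independent product, and is a rewriting of the space of pairs in \cite[\S4.2, App.~C]{dmbl}.
Our contribution is to carry a symmetric relation through this step, by means of identity~(\ref{key}).
No result of these papers is used in the proof.

Section~\ref{s:def} recalls the logics.
Section~\ref{s:model} constructs the models.
Section~\ref{s:proba} proves the extension theorem, gives a version for Boolean algebras, and points out two errors in \cite{dmbl}.
Section~\ref{s:concl} concludes.

\section{Definition of the logics}\label{s:def}
\paragraph{Language.}
Fix a set $\Theta$ of atomic propositions.
The classical language $\cL_C$ is generated from $\Theta$, $\bot$ and $\top$ by $\neg,\wedge,\vee,\rightarrow$.
The language $\cL$ is generated in the same way, with the further connectives $\Box\phi$, $\Diamond\phi$, $(\psi|\phi)$ and $\psi\times\phi$.
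The connective $\leftrightarrow$ is the usual abbreviation, and $\phi\equiv\psi$ stands for $\vdash\phi\leftrightarrow\psi$.

\paragraph{Rules and axioms.}
DmBL consists of classical logic (the instances of tautologies, with modus ponens) and of the following, labelled as in \cite{dmbl}:
\begin{description}
\item[\quad m1.] if $\vdash\phi$ then $\vdash\Box\phi$,
\item[\quad m2.] $\vdash\Box(\phi\rightarrow\psi)\rightarrow(\Box\phi\rightarrow\Box\psi)$,
\item[\quad m3.] $\vdash\Box\phi\rightarrow\phi$,
\item[\quad m4.] $\Diamond\phi\equiv\neg\Box\neg\phi$,
\item[\quad b1.] $\vdash\Box(\phi\rightarrow\psi)\rightarrow\bigl(\Box\neg\phi\vee\Box(\psi|\phi)\bigr)$,
\item[\quad b2.] $\vdash(\psi\rightarrow\eta|\phi)\rightarrow\bigl((\psi|\phi)\rightarrow(\eta|\phi)\bigr)$,
\item[\quad b3.] $\vdash(\psi|\phi)\rightarrow(\phi\rightarrow\psi)$,
\item[\quad b4.] $\neg(\neg\psi|\phi)\equiv(\psi|\phi)$,
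\item[\quad b5.] $\psi\times\phi\equiv\Box\bigl((\psi|\phi)\leftrightarrow\psi\bigr)$,
\item[\quad b6.] $\psi\times\phi\equiv\phi\times\psi$.
\end{description}
In DmBL$_\ast$, the place of b6 is taken by:
\begin{description}
\item[\quad b6.weak.A.] $\psi\times\neg\phi\equiv\psi\times\phi$,
\item[\quad b6.weak.B.] $\vdash\Box(\psi\leftrightarrow\eta)\rightarrow\Box\bigl((\phi|\psi)\leftrightarrow(\phi|\eta)\bigr)$.
\end{description}
As in \cite{dmbl}, no customized axioms are added.
Below, $\vdash$ may be read in either logic.

\section{Models}\label{s:model}
\subsection{Independence algebras}
The operations of a Boolean algebra are written $\cap,\cup,\nt$, and its bounds $\emptyset,\Omega$.
Subalgebras contain the bounds.
Probabilities are finitely additive.

\paragraph{Definition.}
An \emph{independence algebra} is a triple $(M,p,I)$, where $M$ is a Boolean algebra, $p$ is a probability on $M$ with $p(A)>0$ for all $A\ne\emptyset$, and $I$ assigns to each $A\in M$ a subalgebra $I(A)$ of $M$, such that:
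\begin{description}
\item[\quad i1.] $B\in I(A)$ if and only if $A\in I(B)$,
\item[\quad i2.] $B\in I(A)$ implies $p(A\cap B)=p(A)p(B)$.
\end{description}
Since every $I(B)$ is a subalgebra, i1 gives
\begin{equation}\label{basic}
I(\emptyset)=I(\Omega)=M\qquad\text{and}\qquad I(\nt A)=I(A)\,.
\end{equation}
A \emph{conditional of $B$ given $A$} is an element $C\in I(A)$ such that $A\cap C=A\cap B$.
The algebra is \emph{saturated} if such a $C$ exists for all $B$ and all $A\neq\emptyset$.

\paragraph{Proposition 1 (the conditional).}
In a saturated independence algebra, the conditional of $B$ given $A\ne\emptyset$ is unique.
Denote it by $f(B,A)$, and put $f(B,\emptyset)=B$.
Then, for all $A$ and $B$:
\begin{description}
\item[\quad f1.] $f(B,A)\in I(A)$ and $A\cap f(B,A)=A\cap B$,
\item[\quad f2.] $f(\cdot,A)$ is a Boolean morphism,
\item[\quad f3.] $\emptyset\ne A\subset B$ implies $f(B,A)=\Omega$,
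\item[\quad f4.] $f(B,A)=B$ if and only if $B\in I(A)$.
\end{description}
\begin{pf}
The symmetric difference $D$ of two conditionals of $B$ given $A$ lies in $I(A)$ and is disjoint from $A$.
So $p(A)p(D)=0$, and $D=\emptyset$ when $A\ne\emptyset$.

For $A=\emptyset$, f1--f4 are clear from (\ref{basic}).
Let $A\ne\emptyset$.
Then f1 is the definition.
Given $A$, the element $\nt f(B,A)$ is a conditional of $\nt B$, and $f(B,A)\cap f(B',A)$ is a conditional of $B\cap B'$.
Also, $\Omega$ is a conditional of $B$ if $A\subset B$, and $B$ is a conditional of itself exactly when $B\in I(A)$.
Uniqueness gives f2, f3 and f4.
\end{pf}

\paragraph{Proposition 2 (soundness).}
Let $(M,p,I)$ be saturated.
For a statement $s$, let $[s]$ be $\Omega$ if $s$ holds and $\emptyset$ otherwise.
Extend any map $H:\Theta\rightarrow M$ to $\cL$, using the Boolean operations for the classical connectives, and:
\begin{align*}
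H(\Box\phi)&=[H(\phi)=\Omega]\,,& H\bigl((\psi|\phi)\bigr)&=f\bigl(H(\psi),H(\phi)\bigr)\,,\\
H(\Diamond\phi)&=[H(\phi)\ne\emptyset]\,,& H(\psi\times\phi)&=\bigl[H(\psi)\in I(H(\phi))\bigr]\,.
\end{align*}
Then $\vdash\phi$ implies $H(\phi)=\Omega$.
\begin{pf}
Note that $H(\phi\rightarrow\psi)=\Omega$ means $H(\phi)\subset H(\psi)$, and that $H(\phi\leftrightarrow\psi)=\Omega$ means $H(\phi)=H(\psi)$.
Classical logic and m1--m4 are then immediate.
Axiom b1 follows from f3, b2 and b4 from f2, b3 from f1, b5 from f4, and b6 from i1.
Axiom b6.weak.A follows from (\ref{basic}), and b6.weak.B holds because $H\bigl((\phi|\psi)\bigr)$ depends only on $H(\phi)$ and $H(\psi)$.
\end{pf}

\subsection{Construction of a saturated algebra}\label{s:constr}
An independence algebra $(M',p',I')$ is an \emph{extension} of $(M,p,I)$ if $M$ is a subalgebra of $M'$, $p'$ agrees with $p$ on $M$, and $I'(X)\cap M=I(X)$ for all $X\in M$.
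Extensions compose, and a conditional remains a conditional in any extension.

\paragraph{Proposition 3 (one step).}
Let $(M,p,I)$ be a finite independence algebra and let $A\in M\setminus\{\emptyset,\Omega\}$.
There is a finite extension in which every $B\in M$ has a conditional given $A$.
\begin{pf}
View $M$ as the algebra of all subsets of a finite set $\Omega$.
Call \emph{blocks} the atoms of $I(A)$; they form a partition of $\Omega$.
By i2, each block $S$ satisfies
\begin{equation}\label{block}
p(S\cap A)=p(S)p(A)>0\qquad\text{and}\qquad p(S\cap\nt A)=p(S)p(\nt A)>0\,.
\end{equation}

\emph{The space.}
Let $D$ be the set of pairs $(x,y)\in A\times\nt A$ such that $x$ and $y$ lie in the same block.
Draw a block $S$, and then independently a point of $S\cap A$ and a point of $S\cap\nt A$.
This defines a strictly positive probability on $D$:
$$
q(x,y)=p(S)\,\frac{p(x)}{p(S\cap A)}\,\frac{p(y)}{p(S\cap\nt A)}\qquad(x,y\in S)\,.
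$$
By (\ref{block}), its marginals are $p(x)/p(A)$ and $p(y)/p(\nt A)$.
Now toss an independent coin: put $\Omega'=D\times\{0,1\}$, with
$$
p'(x,y,1)=q(x,y)\,p(A)\,,\qquad p'(x,y,0)=q(x,y)\,p(\nt A)\,.
$$
Let $M'$ be the algebra of all subsets of $\Omega'$.
The map $\rho$ given by $\rho(x,y,1)=x$ and $\rho(x,y,0)=y$ sends $p'$ to $p$; in particular it is onto $\Omega$.
Hence $B\mapsto\rho^{-1}(B)$ embeds $M$ in $M'$ and preserves probabilities.
We identify $M$ with its image, so that $A=D\times\{1\}$.

\emph{The events which ignore the coin.}
Let $J=\{G\times\{0,1\}: G\subset D\}$.
This subalgebra contains neither $A$ nor $\nt A$, and its elements are independent of $A$ and of $\nt A$ under $p'$.
For $B\in M$, the event $C=\{(x,y,t)\in\Omega':x\in B\}$ lies in $J$ and satisfies $A\cap C=A\cap B$.
Moreover,
\begin{equation}\label{key}
J\cap M=I(A)\,.
\end{equation}
Indeed, $X\in M$ lies in $J$ exactly when $x\in X\Leftrightarrow y\in X$ for all $(x,y)\in D$.
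Since each block meets both $A$ and $\nt A$, this says that $X$ is a union of blocks.

\emph{The relation.}
Declare $Y\in I'(X)$ in the following three cases:
\begin{itemize}
\item $X,Y\in M$ and $Y\in I(X)$,
\item one of $X,Y$ is $\emptyset$ or $\Omega'$,
\item one of $X,Y$ is $A$ or $\nt A$, and the other lies in $J$.
\end{itemize}
Each case is symmetric and gives $p'(X\cap Y)=p'(X)p'(Y)$, so i1 and i2 hold.
By (\ref{key}) and (\ref{basic}), a pair of elements of $M$ which falls under the second or third case already falls under the first.
Thus $I'(X)\cap M=I(X)$ for $X\in M$, and
$$
I'(X)=\begin{cases}
M'&\text{if }X\in\{\emptyset,\Omega'\}\,,\\
J&\text{if }X\in\{A,\nt A\}\,,\\
I(X)&\text{for the other }X\in M\,,\\
\{\emptyset,A,\nt A,\Omega'\}&\text{if }X\in J\setminus M\,,\\
\{\emptyset,\Omega'\}&\text{if }X\notin J\cup M\,.
\end{cases}
$$
All of these are subalgebras, so $(M',p',I')$ is an extension.
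As $I'(A)=J$, the event $C$ above is a conditional of $B$ given $A$.
\end{pf}

\paragraph{Proposition 4 (limit).}
Every finite independence algebra $(M_0,p_0,I_0)$ has a saturated extension.
\begin{pf}
Obtain $(M_{n+1},p_{n+1},I_{n+1})$ from $(M_n,p_n,I_n)$ by applying Proposition~3 to the finitely many $A\in M_n\setminus\{\emptyset,\Omega\}$, one after another.
The union of this chain is an independence algebra extending each of its terms, since every condition to be checked involves finitely many elements.
Any $A\neq\emptyset$ and $B$ lie in some $M_n$, and then $B$ has a conditional given $A$ in $M_{n+1}$ (namely $B$ itself if $A=\Omega$).
\end{pf}

\paragraph{The models.}
Let $\Theta_0\subset\Theta$ be finite, and let $w$ be a probability on the set of valuations $\{0,1\}^{\Theta_0}$.
Let $M_0$ be the algebra of all subsets of $\Omega_0=\{v:w(v)>0\}$, with the probability $w$.
Give it the \emph{trivial relation}: $B\in I_0(A)$ when $A$ or $B$ is $\emptyset$ or $\Omega_0$.
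This is an independence algebra; let $(M,p,I)$ be a saturated extension.
Put $H(\theta)=\{v\in\Omega_0:v(\theta)=1\}$ for $\theta\in\Theta_0$, put $H(\theta)=\emptyset$ for the other atoms, and extend $H$ as in Proposition~2.
We call this the \emph{model built on $w$}.
For every classical $\phi$ with atoms in $\Theta_0$,
\begin{equation}\label{classical}
H(\phi)=\{v\in\Omega_0: v\text{ satisfies }\phi\}\,.
\end{equation}

\subsection{Coherence properties}
These two properties are not needed for the extension theorem.
In both proofs, we use the model built on the uniform $w$, with $\Theta_0$ containing all the atoms involved.

\paragraph{Non distortion.}
If $\phi$ is classical and $\vdash\Box\phi\vee\Box\neg\phi$, then $\phi$ or $\neg\phi$ is a tautology.
\begin{pf}
Proposition~2 gives $H(\phi)\in\{\emptyset,\Omega\}$, and (\ref{classical}) applies.
\end{pf}

\paragraph{Non triviality.}
Let $\phi,\psi$ be classical, with each of $\phi\wedge\psi$, $\phi\wedge\neg\psi$ and $\neg\phi$ satisfiable.
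Then $(\psi|\phi)\equiv\eta$ holds for no classical $\eta$.
\begin{pf}
Otherwise, with $A=H(\phi)$ and $B=H(\psi)$, the element $f(B,A)=H(\eta)$ lies in $I(A)\cap M_0=\{\emptyset,\Omega\}$.
By f1, $A\cap B$ is then $\emptyset$ or $A$, against the hypothesis.
\end{pf}

\section{Probabilistic extension}\label{s:proba}
\subsection{Probability over propositions}
The definitions are those of \cite[\S5.1]{dmbl}.
A \emph{probability over the classical propositions} is a map $\pi:\cL_C\rightarrow[0,\infty)$ which takes the same value on tautologically equivalent propositions, and satisfies
$$
\pi(\bot)=0\,,\qquad\pi(\top)=1\,,\qquad\pi(\phi\wedge\psi)+\pi(\phi\vee\psi)=\pi(\phi)+\pi(\psi)\,.
$$
A \emph{probability over DmBL} (or DmBL$_\ast$) is a map $P:\cL\rightarrow[0,\infty)$ which satisfies the same three equations, takes the same value on $\phi$ and $\psi$ when $\phi\equiv\psi$, and is \emph{multiplicative}:
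$$
\vdash\phi\times\psi\quad\text{implies}\quad P(\phi\wedge\psi)=P(\phi)P(\psi)\,.
$$

\subsection{Probability extension over DmBL and DmBL$_\ast$}
\paragraph{Theorem.}
Let $\Theta$ be any set, and let $\pi$ be any probability over the classical propositions.
There is a probability $P$ over DmBL, which is also a probability over DmBL$_\ast$, such that $P(\phi)=\pi(\phi)$ for all $\phi\in\cL_C$ and
\begin{equation}\label{bayes}
P\bigl((\psi|\phi)\bigr)P(\phi)=P(\phi\wedge\psi)\qquad\text{for all }\phi,\psi\in\cL\,.
\end{equation}
\begin{pf}
Let $\Theta_0\subset\Theta$ be finite.
For $v\in\{0,1\}^{\Theta_0}$, let $\sigma_v$ be the conjunction of literals describing $v$, and put $w(v)=\pi(\sigma_v)$.
By additivity, $\pi(\phi)$ is the sum of the $w(v)$ over the $v$ satisfying $\phi$, for every classical $\phi$ with atoms in $\Theta_0$.
In particular $w$ is a probability.
In the model built on $w$, define
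$$
P(\phi)=p\bigl(H(\phi)\bigr)\qquad(\phi\in\cL)\,.
$$
The three equations are inherited from $p$.
By Proposition~2, $\phi\equiv\psi$ implies $H(\phi)=H(\psi)$, and $\vdash\phi\times\psi$ implies $H(\phi)\in I(H(\psi))$.
With i2, this shows that $P$ is a probability over both logics.
Equation (\ref{bayes}) follows from f1 and i2.
By (\ref{classical}), $P$ agrees with $\pi$ on the classical propositions with atoms in $\Theta_0$.
If $\Theta$ is finite, as in \cite{dmbl}, take $\Theta_0=\Theta$ and the proof is over.

For infinite $\Theta$, let $Q(\Theta_0)$ be the set of all $P\in[0,1]^{\cL}$ having the properties just obtained.
It is non-empty, and it is closed, being defined by polynomial equations in finitely many coordinates each.
Since $Q(\Theta_0\cup\Theta_1)\subset Q(\Theta_0)\cap Q(\Theta_1)$, compactness of $[0,1]^{\cL}$ gives a $P$ common to all these sets.
\end{pf}

\subsection{One model for all probabilities}
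The model used above depends on the null propositions of $\pi$.
This dependence can be removed.
The next statement is the main theorem of \cite{algebra}, with symmetry added.

\paragraph{Proposition 5.}
Let $E$ be a Boolean algebra with $\emptyset\ne\Omega$.
There are a Boolean algebra $M$ having $E$ as a subalgebra and a map $f:M\times M\rightarrow M$ which satisfy f2, f3 and, for all $A,B\in M$:
\begin{gather*}
A\cap f(B,A)=A\cap B\,,\qquad f\bigl(f(B,A),A\bigr)=f\bigl(f(B,A),\nt A\bigr)=f(B,A)\,,\\
f(B,A)=B\iff f(A,B)=A\,.
\end{gather*}
Moreover, every finitely additive probability on $E$ extends to a finitely additive probability $p$ on $M$ with $p(A\cap B)=p(A)\,p\bigl(f(B,A)\bigr)$ for all $A,B\in M$.

\medskip\noindent
The proof is in appendix~\ref{a:one}.

\subsection{About the original argument}
Two statements of \cite{dmbl} need correction; these remarks concern that text only.
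Let $\theta$ be an atomic proposition.
The algebra $\{\emptyset,\Omega\}$ with the trivial relation is saturated.
Taking $H(\theta)=\Omega$ in it shows that $\theta\not\equiv\bot$.
Taking $H(\theta)=\emptyset$ gives $H\bigl((\theta|\theta)\bigr)=\emptyset$, so $(\theta|\theta)$ is not a theorem, that is, $\neg(\theta|\theta)\not\equiv\bot$.

\paragraph{The passage to b6.}
In \cite[\S5.3]{dmbl}, propositions are identified when they have the same value under all $P\in\mathcal{K}$, where $\mathcal{K}$ is the set of probabilities over DmBL$_\ast$ which are positive on every $\phi\not\equiv\bot$.
Any probability over DmBL$_\ast$ satisfies (\ref{bayes}), by \cite[\S5.4]{dmbl}.
So $P\in\mathcal{K}$ would give $P(\theta)>0$, then $P\bigl((\theta|\theta)\bigr)=1$, and then $P\bigl(\neg(\theta|\theta)\bigr)=0$.
Hence $\mathcal{K}$ is empty, and that argument does not establish the theorem for DmBL.
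The proof above does.

\paragraph{Completeness.}
Proposition~2 of \cite[\S4.2.5]{dmbl} asserts that a proposition without modalities is provable in DmBL$_\ast$ as soon as it is valid in the model constructed there.
The proposition $(\theta|\theta)$ is valid in that model, where $\theta$ has a non-empty value, and is not provable.
The extension theorem does not depend on this assertion, and we make no completeness claim.

\section{Conclusion}\label{s:concl}
The extension theorem for DmBL rests on one finite fact: an event can be turned into an independent coin toss, without changing the probabilities of the old events or the independence relation between them.
Repeating this operation gives a symmetric relation rich enough to define the conditional.
The axioms and Bayes' rule follow, while the non-trivial conditionals stay outside the classical propositions, as Lewis' result requires.
It is not settled here whether independence algebras suffice to characterize the theorems of DmBL without $\Box$, $\Diamond$ and $\times$.

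\appendix
\section{Proof: one model for all probabilities}\label{a:one}
\paragraph{Finite subalgebras.}
Let $F$ be a finite subalgebra of $E$.
Give it the trivial relation and a strictly positive probability, and apply Proposition~4.
In Proposition~3, the set $\Omega'$, the map $\rho$ and the relation $I'$ are defined from $M$, $I$ and $A$ alone.
So, once the order of the steps is fixed, the resulting algebra $M_F$ and its conditional $f_F$ are the same for all strictly positive probabilities on $F$.
Each of these probabilities extends to $M_F$, and the extension obeys the product rule of Proposition~5, by f1 and i2.
The algebraic laws of Proposition~5 hold in $(M_F,f_F)$ by f1--f4, i1 and (\ref{basic}).

\paragraph{The algebra.}
Consider the pairs $j=(F,k)$, where $F$ is a finite subalgebra of $E$ and $k\ge1$ is an integer.
Ordered componentwise, they form a directed set.
Choose an ultrafilter $\mathcal{U}$ containing all the sets $\{j:j\ge j_0\}$, and let $(M,f)$ be the ultraproduct along $\mathcal{U}$ of the structures $(M_F,f_F)$, indexed by $j$.
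The algebraic laws are first-order sentences true in every factor, so they are true in $(M,f)$ by \L o\'s' theorem.
Each $A\in E$ lies in $F$ for $\mathcal{U}$-almost all $j$.
Sending $A$ to the class of a family equal to $A$ at these indices embeds $E$ in $M$.

\paragraph{The probability.}
Let $\pi$ be a probability on $E$, and let $u_F$ be the uniform probability on the atoms of $F$.
For $j=(F,k)$, let $p_j$ be the extension to $M_F$ of the strictly positive probability $(1-\frac1k)\,\pi|_F+\frac1k\,u_F$.
For the class $A$ of a family $(A_j)$, put $p(A)=\lim_{\mathcal{U}}p_j(A_j)$.
Finite additivity and the product rule pass to this limit.
For $A\in F$ we have $|p_j(A)-\pi(A)|\le 1/k$, so $p$ agrees with $\pi$ on $E$.\hfill$\Box$

\end{document}
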